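# On Some Bipartite Graphs, Every Bivariate Model Neglects Almost All Minimum Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic model of an estimation-of-distribution algorithm (EDA) can represent exponentially many optima at once. Doerr and Krejca observed this for the bivariate EDA MIMIC on a test function and proved that univariate models fail on that function. They asked whether MIMIC also builds good models for vertex cover on bipartite graphs.

For every bipartite graph with $n$ vertices and $N\ge 2$ minimum vertex covers, we determine how many of these optima a bivariate model can represent, up to a constant factor in the exponent. The answer is a graph parameter $\beta=2^d$. Some path model is uniform on $\beta$ optima. Conversely, for all $m\ge d$, a model with at most one parent per variable gives probability at least $2^{-m}$ to at most $(6m/d)^{4d}$ optima. We show that $\beta\ge N^{\Omega(1/\log\log n)}$ always holds. We construct graphs with $N=2^{n^{1-o(1)}}$ on which this is tight, although two parents per variable suffice to sample all of their optima uniformly. Last, we give forests on which the uniform distribution on the optima is a path model, but every model that MIMIC builds, from any population, has total variation distance $1-2^{-\Omega(n)}$ from it. Our results concern single models and make no claim about run times.

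## 1. Introduction

When a problem has many optimal solutions, a description of all of them is worth more than any single one. Estimation-of-distribution algorithms (EDAs; [1]) may deliver such a description. They return a probability distribution on the search space, which can be spread over far more solutions than fit into a population. How far it can be spread without drifting away from the optima depends on the dependencies that the model can express.

Doerr and Krejca [2] study this trade-off on EqualBlocksOneMax (EBOM), a function whose $2^{n/2}$ optima are the bit strings made of blocks $00$ and $11$. In their experiments, the bivariate EDA *mutual-information-maximizing input clustering* (MIMIC; [3]) builds a model that behaves much like the uniform distribution on the optima. They also prove that a univariate model that samples optima with inverse-polynomial probability is concentrated in a Hamming ball of logarithmic radius. They close with two questions. Does MIMIC build good models for more involved problems, such as vertex cover on bipartite graphs? And is it a disadvantage that its model is a path and not a tree?

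Lehre and Nguyen [4] also study MIMIC, on a deceptive function. Their evidence for MIMIC is experimental as well, and the run time theory of EDAs focuses on univariate algorithms [5]. Gao and Culberson [6] prove exponential space lower bounds for certain multivariate EDAs on random additive functions. These bounds concern the cost of capturing the problem structure. They do not say how many optima a simple model retains.

The minimum vertex covers of a bipartite graph correspond to the ideals of a partial order [7, 8]. Dyer et al. [9] show that approximately counting ideals is equivalent to approximately counting independent sets in bipartite graphs. This suggests that uniform sampling is computationally hard, but it gives no unconditional bound for any class of models.

Our analysis leads to large, mutually incomparable subsets of a partial order. Fox and Pham [10] prove a Ramsey-type theorem for such subsets. Bradač et al. [11] find $k$ of them, each of size $\Omega(n/\log n)$, when $k$ is fixed and a constant fraction of all $k$-sets are antichains. In that dense setting, their bound is more precise than ours. We need a bound without a density assumption and for antichains whose size grows with $n$.

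We are not aware of an earlier bound on the number of minimum vertex covers that a bivariate model can represent. We prove one that is tight on *every* bipartite graph with $N\ge2$ optima, up to a constant factor in the exponent. It is stated in terms of the *box number* $\beta=2^d$ of the graph (Section 2.3).

- Some path model is uniform on $\beta$ optima (Lemma 2). For all $m\ge d$, every bivariate model gives probability at least $2^{-m}$ to at most $(6m/d)^{4d}$ optima (Theorem 6). Hence, on bipartite vertex cover, trees gain at most a polynomial over paths.
- It always holds that $\beta\ge N^{\Omega(1/\log\log(4n/\log N))}$ (Corollary 8), and we construct graphs on which this is tight (Theorem 9). Among them are graphs with $N=2^{n^{1-o(1)}}$ on which each fixed bivariate model needs $N^{(\log n)^{\Omega(1)}}$ samples to produce half of the optima in expectation. A model with two parents per variable samples the same optima exactly uniformly.
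- There are forests on which a path model is uniform on all optima, but on which MIMIC cannot build a model close to it from any population (Theorem 10).

The last two results answer the first question of [2] in the negative. The first result answers the second question for bipartite vertex cover, as far as the expressive power of the models is concerned.

The proof of Theorem 6 builds on two known techniques. One is to bound the entropy of a random ideal along a partition into chains, as done by Pippenger [12]. The other is to count discretized functions via the sets that they shatter [13, 14]. We combine them by letting the model determine the discretization, which we refine by repeatedly taking square roots.

Below, we define the types of models that we consider. Section 2 introduces MIMIC, the problem, and the box number. Section 3 contains the bounds for all bivariate models, and Section 4 contains the bound for MIMIC. Section 5 discusses open problems.

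### 1.1. Types of Models

A *model* is a distribution $Q$ on $\{0,1\}^n$ given by a Bayesian network on the $n$ bit positions. The bits are sampled in a topological order, each from a table indexed by the values of its parents.

A model is *univariate* if no position has a parent. It is *bivariate* if each position has at most one parent, as in the bivariate marginal distribution algorithm [15]. It is a *path model* if its network is a directed path, as in MIMIC.

EDAs often restrict all table entries to $[1/n,1-1/n]$. Our upper bounds for bivariate models hold for arbitrary entries, so they cover this case. The models that we construct use the entries $0$ and $1$. Restricting them multiplies the probability of each string by at least $(1-1/n)^n\ge 1/4$.

## 2. Preliminaries

We fix our notation, recall how MIMIC builds a model, and describe the structure of the optima.

### 2.1. Notation

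Let $[n]=\{1,\dots,n\}$. Logarithms are to base $2$. We write $H$ for entropy, $h$ for the binary entropy function, and $D(\cdot\,\|\,\cdot)$ for relative entropy.

Let $(P,\preceq)$ be a finite partially ordered set (poset). An *ideal* is a downward closed subset of $P$. A *chain* is a nonempty set of pairwise comparable elements. Two disjoint subsets are *unrelated* if no element of one is comparable to an element of the other.

The *width* $w$ of $P$ is the largest number of pairwise incomparable elements. By Dilworth's theorem [16], $P$ can be partitioned into $w$ chains. We fix such a partition $C_1,\dots,C_w$. An ideal meets each chain in an initial segment.

### 2.2. Mutual-Information-Maximizing Input Clustering (MIMIC)

We use MIMIC as described in [2]. Given a nonempty multiset $S$ of bit strings, it builds a path model greedily. The first position has the lowest empirical entropy in $S$. Each further position has, among all unused ones, the lowest empirical entropy conditional on the position chosen last. We allow any tie-breaking.

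The table entries are the corresponding conditional frequencies in $S$, or $1/2$ if the condition does not occur in $S$. They are then restricted to $[1/n,1-1/n]$. In a run, $S$ is obtained by sampling and selection, but we make no assumption about it.

### 2.3. Vertex Cover on Bipartite Graphs

Let $G$ be a bipartite graph on $[n]$ with sides $V^-$ and $V^+$. An *optimum* is a bit string that encodes a minimum vertex cover. We denote the number of optima by $N$ and assume throughout that $N\ge2$. Following [2], we call a model *ideal* if it is uniform on the optima.

We use one bit per vertex. For $u\in V^-$, let $x_u=1$ mean that $u$ is in the cover. For $v\in V^+$, let $x_v=1$ mean that $v$ is *not* in the cover. Complementing bits changes neither the type of a model nor the behavior of MIMIC, so all results carry over to the usual encoding. An edge between $u\in V^-$ and $v\in V^+$ is covered if and only if $x_u\ge x_v$. If $G$ is a perfect matching, its optima are those of EBOM.

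#### 2.3.1. The poset of a graph

A position is *free* if it is not constant on the optima. Two free positions are *equivalent* if they agree in each optimum. Let $P$ be the set of equivalence classes, and let $u\preceq v$ if $x_u\ge x_v$ in each optimum $x$. The following fact is classical [7, 8].

**Lemma 1.** *The map $x\mapsto\{v\in P: x_v=1\}$ is a bijection from the optima to the ideals of $P$.*

*Proof.* The bitwise minimum and maximum of two covers are covers, and their sizes add up to the same value as the sizes of the two original covers. Hence, the optima are closed under both operations.

By the definition of $P$, the map is injective and its values are ideals. The minimum of all optima is mapped to $\emptyset$. The minimum of all optima with $x_v=1$ is mapped to $\{u:u\preceq v\}$. Each nonempty ideal is a union of such sets and is thus the image of a maximum of optima. ∎

From now on, we identify optima with ideals.

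#### 2.3.2. The box number

A *box* is a family of pairwise unrelated chains $J_1,\dots,J_r$ of $P$. Its *size* is $\prod_{i\in[r]}(|J_i|+1)$, and the empty box has size $1$. The *box number* $\beta$ is the largest size of a box, and we let $d=\log\beta$.

Any $w$ pairwise incomparable elements form a box of size $2^w$. Thus,
$$1\le w\le d. \tag{1}$$
For EBOM, we have $\beta=N=2^{n/2}$.

### 2.4. Two Path Models for Vertex Cover

The first of the following models samples only optima. The second one samples every optimum, but possibly other strings as well.

**Lemma 2.**

*(a) Some path model is uniform on a set of $\beta$ optima.*

*(b) Some path model gives each optimum the probability $\prod_{i\in[w]}(|C_i|+1)^{-1}$.*

*Proof.* Let $J_1,\dots,J_r$ be disjoint chains, and choose an initial segment of each one independently and uniformly. Consider a bit string in which each position is either constant or a *copy* of a chain element, that is, the indicator of this element being chosen. Assume that each chain element has a copy.

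Such a string follows a path model. List the chains one after another, each in increasing order, and replace each element by all of its copies. Put the constant positions last. In a chain of $\ell$ elements, the first copy of the first element is $1$ with probability $\ell/(\ell+1)$. For $j\ge2$, the first copy of the $j$-th element is $0$ if its predecessor is $0$, and otherwise it is $1$ with probability $(\ell+1-j)/(\ell+2-j)$. Each further copy repeats its predecessor.

For (b), apply this to $C_1,\dots,C_w$, with each free position being a copy of its class.

For (a), let $J_1,\dots,J_r$ be a box of size $\beta$. Given the initial segments, let $I$ consist of all $v\in P$ such that $v\preceq u$ for some chain element $u$, but $v\succeq u'$ for no unchosen chain element $u'$. Then $I$ is an ideal, and it meets each $J_i$ in the chosen segment. We thus obtain $\beta$ different ideals.

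It remains to check that each $v\in P$ is constant or a copy. If $v\preceq u$ for no chain element $u$, then $v$ is never in $I$. Otherwise, $v\preceq u$ for some $u\in J_i$. As the chains are unrelated, all chain elements $u'\preceq v$ lie in $J_i$. If there is none, then $v$ is always in $I$. If there is one, then $v$ is a copy of the largest one. ∎

## 3. Theoretical Analyses of Bivariate Models

We show that no bivariate model does much better than the model of Lemma 2(a). Afterward, we determine how far this can be from an ideal model.

### 3.1. Tools

We use Pajor's version of the Sauer–Shelah lemma. A family $\mathcal S$ of sets *shatters* a set $B$ if each subset of $B$ is the intersection of $B$ with a member of $\mathcal S$.

**Theorem 3** (Pajor [17])**.** *A family $\mathcal S$ of subsets of a finite set shatters at least $|\mathcal S|$ sets.*

We also use two standard facts about entropy [18]. By Gibbs' inequality, $H(Y)\le \mathrm E[\log(1/p(Y))]$ for each distribution $p$. Further, the geometric distribution maximizes the entropy on the nonnegative integers for a given mean. With one bit for the sign, this shows that each integer random variable $Y$ satisfies
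$$H(Y)\le\log\big(2\mathrm e\,(1+\mathrm E|Y|)\big). \tag{2}$$

The next lemma bounds the entropy of a bit given another bit by how much the latter helps in predicting the former. It is the step that needs the restriction to a single parent.

**Lemma 4.** *Let $X$ and $Y$ be random bits, and let $g(b)$ be a most likely value of $X$ given $Y=b$. Let $r=\min\{\Pr[X=0],\Pr[X=1]\}$ and $\eta=\Pr[X\ne g(Y)]$. Then $\eta\le r$, and if $\eta>0$, then*
$$H(X\mid Y)\ge\eta\log(1+r/\eta).$$

*Proof.* The predictor $g$ is at least as good as each constant predictor, so $\eta\le r$. Let $a_b=\Pr[Y=b]$ and $\eta_b=\Pr[Y=b,\,X\ne g(b)]\le a_b/2$. Then
$$H(X\mid Y)\ge\sum_{b:\,\eta_b>0}\eta_b\log(a_b/\eta_b).$$
It suffices to show that $a_b/\eta_b\ge1+r/\eta$ whenever $\eta_b>0$.

If $g$ is constant, then $\eta=r$, and the claim follows from $a_b/\eta_b\ge2$. Otherwise,
$$r\le\Pr[X=g(b)]=a_b-\eta_b+\eta_{1-b}=a_b+\eta-2\eta_b.$$
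Hence, $a_b/\eta_b\ge2+(r-\eta)/\eta_b\ge2+(r-\eta)/\eta=1+r/\eta$. ∎

For weights $y\in[0,1]^P$, the *profile* of an ideal $I$ is the integer vector
$$\phi_y(I)=\Big(\Big\lfloor\sum_{v\in I\cap C_i}y_v\Big\rfloor\Big)_{i\in[w]}.$$
An element of $P$ is *open* in a family of ideals if it lies in some but not all of them. The following lemma connects profiles to the box number.

**Lemma 5.** *Let $\mathcal F$ be a family of ideals, let $O$ be its set of open elements, and let $y\in[0,1]^P$. Assume that $\sum_{v\in O\cap C_i}y_v^2\le1$ for all $i\in[w]$. Then $\phi_y$ takes at most $4^w\beta$ values on $\mathcal F$.*

*Proof.* Split $\mathcal F$ into at most $2^w$ classes according to the parities of the $w$ entries of the profile. We show that each class $\mathcal F'$ has at most $2^w\beta$ profiles.

Fix $i\in[w]$, and let $z_1<z_2<\dots$ be the values of the $i$-th entry on $\mathcal F'$. Consecutive values differ by at least $2$. The sets $I\cap C_i$ with $I\in\mathcal F'$ are nested. For consecutive values $z_s$ and $z_{s+1}$, let $J_{i,s}$ be the smallest of these sets with value $z_{s+1}$ minus the largest one with value $z_s$.

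An ideal in $\mathcal F'$ contains $J_{i,s}$ if its $i$-th entry is at least $z_{s+1}$, and it is disjoint from $J_{i,s}$ otherwise. Hence, the sets $J_{i,s}$ are pairwise disjoint subsets of $O\cap C_i$. Each has $y$-weight greater than $z_{s+1}-(z_s+1)\ge1$. By the Cauchy–Schwarz inequality, $|J_{i,s}|\sum_{v\in J_{i,s}}y_v^2\ge1$. Therefore,
$$\sum_s\frac1{|J_{i,s}|}\le\sum_{v\in O\cap C_i}y_v^2\le1. \tag{3}$$

Let $\mathcal J$ be the set of all chains $J_{i,s}$. For $I\in\mathcal F'$, the set $\{J\in\mathcal J:J\subseteq I\}$ determines the profile of $I$. Let $\mathcal S$ be the family of these sets.

Assume that $\mathcal S$ shatters $B\subseteq\mathcal J$, and let $J,J'\in B$ be distinct. Some ideal contains $J$ and is disjoint from $J'$, so no element of $J'$ is below an element of $J$. The same holds with the roles exchanged. Hence, $B$ is a box. In particular, its size is at most $\beta$, and it contains at most one chain from each $C_i$. By Theorem 3 and (3),
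$$|\mathcal S|\le\sum_{B\text{ shattered}}\frac{\beta}{\prod_{J\in B}(|J|+1)}\le\beta\prod_{i\in[w]}\Big(1+\sum_s\frac1{|J_{i,s}|}\Big)\le2^w\beta.\qquad∎$$

### 3.2. The Number of Likely Optima

We now prove our main result. The network of the model may be unrelated to the graph, and the bound does not depend on $n$.

**Theorem 6.** *Let $G$ be a bipartite graph with at least two optima and with box number $2^d$. Let $Q$ be a bivariate model, and let $m\ge d$. Then at most*
$$\Big(\frac{6m}{d}\Big)^{4d}$$
*optima $x$ satisfy $Q(x)\ge2^{-m}$.*

*Proof.* Let $A$ be the set of these optima, which we may assume to be nonempty. Let $X$ be uniform on $A$. We bound $H(X)=\log|A|$ by revealing a sequence of profiles of $X$.

*Choice of the weights.* Let $Y_i$ be the bit of $X$ at the parent of position $i$, or a constant if $i$ has no parent. Since $Q(X)$ is the product of the table probabilities of $X_i$ given $Y_i$, Gibbs' inequality yields
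$$\sum_{i\in[n]}H(X_i\mid Y_i)\le\mathrm E[\log(1/Q(X))]\le m.$$

Fix a topological order of the network, and identify each class $v\in P$ with its first position in this order. Define $g_v$, $r_v$, and $\eta_v$ as in Lemma 4 for the pair $(X_v,Y_v)$. Let $q_v=\eta_v/r_v\in[0,1]$, with $q_v=0$ if $r_v=0$. If $\eta_v>0$, then $1+r_v/\eta_v\ge\max\{2,1/q_v\}$. Thus, Lemma 4 gives
$$\sum_{v\in P}\eta_v\le m\qquad\text{and}\qquad\sum_{v\in P:\,\eta_v>0}\eta_v\log(1/q_v)\le m. \tag{4}$$

Let $k=\lceil\log(m/d)\rceil$. For $0\le j\le k$, let $Z^{(j)}$ be the profile of $X$ for the weights $q_v^{2^{-j}}$. Fix a value of $Z^{(j)}$, and let $O$ be the set of open elements of the family of all ideals in $A$ with this value. The set $O\cap C_i$ is the difference of two initial segments whose weights have the same integer part. Hence,
$$\sum_{v\in O\cap C_i}q_v^{2^{-j}}<1\qquad\text{for all }i\in[w]. \tag{5}$$

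*The first profile.* As in the univariate argument of [2], we compare $X$ to its rounded marginals. Let $z_v$ be a most likely value of $X_v$, so that $\mathrm E|X_v-z_v|=r_v$. The expected distance of $Z^{(0)}_i$ from the integer $\lfloor\sum_{v\in C_i}q_vz_v\rfloor$ is at most
$$1+\sum_{v\in C_i}q_vr_v=1+\sum_{v\in C_i}\eta_v.$$
We apply (2), then concavity together with (4), and then (1). For the last of these steps, note that $u\mapsto u\log(1+a/u)$ is nondecreasing for each $a\ge0$. We obtain
$$H(Z^{(0)})\le\sum_{i\in[w]}\log\Big(2\mathrm e\Big(2+\sum_{v\in C_i}\eta_v\Big)\Big)\le w\log\Big(4\mathrm e\Big(1+\frac m{2w}\Big)\Big)\le d\log\frac{6\mathrm em}{d}. \tag{6}$$

*The further profiles.* Let $j\in[k]$, and fix a value of $Z^{(j-1)}$. By (5) for $j-1$, the ideals in $A$ with this value satisfy the assumption of Lemma 5 for $y_v=q_v^{2^{-j}}$. Thus, $Z^{(j)}$ takes at most $4^w\beta\le2^{3d}$ values on them, and
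$$H(Z^{(j)}\mid Z^{(j-1)})\le3d. \tag{7}$$

*The remaining uncertainty.* Let $\gamma=2^{-k}\le d/m$. Let $O$ be the set of open elements for the value of $Z^{(k)}$, and let
$$\Delta=\{v\in O:X_v\ne g_v(Y_v)\}.$$
The pair $(Z^{(k)},\Delta)$ determines $X$, as we can recover the bits in topological order:

- A position that is not free is constant.
- A free position that is not the first of its class repeats an earlier bit.
- For $v\in P\setminus O$, the bit $X_v$ is determined by $Z^{(k)}$.
- For $v\in O$, it is determined by the earlier bit $Y_v$ and by $\Delta$.

Given $Z^{(k)}$, apply Gibbs' inequality with the distribution that assigns to each set $\Delta'\subseteq O$ the probability $\prod_{v\in\Delta'}q_v^\gamma\big/\prod_{v\in O}(1+q_v^\gamma)$. By (5), the denominator is at most $\mathrm e^w$. We average over $Z^{(k)}$ and use $\Pr[v\in\Delta]\le\eta_v$ and (4). This yields
$$H(X\mid Z^{(k)})\le w\log\mathrm e+\gamma\sum_{v:\,\eta_v>0}\eta_v\log(1/q_v)\le d\log\mathrm e+d. \tag{8}$$

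*Summing up.* By the chain rule, (6) to (8), and $k\le1+\log(m/d)$, we get
$$\log|A|\le d\log\frac{6\mathrm em}{d}+3dk+d\log(2\mathrm e)\le4d\log\frac md+d\log(96\mathrm e^2).$$
The claim follows from $96\mathrm e^2<6^4$. ∎

### 3.3. The Number of Distinct Optima Sampled

The theorem in [2] is a concentration statement, and the experiments there count distinct optima. Theorem 6 implies a bound of each kind.

**Corollary 7.** *Let $G$ be a bipartite graph with at least two optima and with box number $\beta=2^d$, and let $Q$ be a bivariate model. For all positive integers $M$ and $T$, the following holds.*

*(a) The probability that a sample of $Q$ is an optimum but not one of the $M$ most likely optima is at most $\beta^{38}/M$.*

*(b) The expected number of distinct optima among $T$ samples of $Q$ is at most*
$$1+\Big(240+\frac{12\log T}{d}\Big)^{4d}.$$

*Proof.* We have $6u\le26\cdot2^{u/8}$ for all $u\ge0$, and $26^4<2^{19}$. Hence, for $m\ge d$, Theorem 6 shows that at most $\beta^{19}2^{m/2}$ optima have probability at least $2^{-m}$. The same holds for $0\le m<d$, since there are then at most $2^m\le\beta$ such optima. Consequently, the $i$-th most likely optimum has probability at most $\beta^{38}/i^2$. Summing over $i>M$ proves (a).

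For (b), let $m=40d+2\log T$. The optima with probability less than $2^{-m}$ have total probability at most
$$\int_0^\infty\min\{2^{-m},\beta^{38}/u^2\}\,\mathrm du=2\beta^{19}2^{-m/2}=\frac2{\beta T}\le\frac1T.$$
In expectation, at most one sample is such an optimum. Theorem 6 bounds the number of all other optima. ∎

For comparison, univariate models satisfy (a) with $1$ in place of $\beta^{38}$. By Kőnig's theorem, a minimum cover consists of exactly one endpoint of each edge of a fixed maximum matching. If the model puts vertex $u$ into the cover with probability $p_u$, then the Cauchy–Schwarz inequality gives
$$\sum_{x\text{ optimal}}\sqrt{Q(x)}\le\prod_{uv\text{ in the matching}}\Big(\sqrt{p_u(1-p_v)}+\sqrt{(1-p_u)p_v}\Big)\le1.$$
Thus, the $i$-th most likely optimum has probability at most $1/i^2$.

Allowing one parent therefore raises the number of represented optima from a constant to $\beta^{\Theta(1)}$. A path already attains this. If a tree model puts probability at least $\delta$ on the optima outside its $M$ most likely ones, then by (a) and Lemma 2(a), some path model is uniform on at least $(\delta M)^{1/38}$ optima.

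### 3.4. Distance to an Ideal Model

It remains to compare $\beta$ with $N$. We first apply Theorem 6 to the model of Lemma 2(b), which gives a purely combinatorial bound.

**Corollary 8.** *Each bipartite graph with $n$ vertices, $N\ge2$ optima, and box number $\beta=2^d$ satisfies*
$$N\le\big(6\min\{d,\log(1+n/d)\}\big)^{4d}.$$
*In particular, $\beta\ge N^{c/\log\log(4n/\log N)}$ for an absolute constant $c>0$.*

*Proof.* Each chain $C_i$ is a box on its own, so $\sum_i\log(|C_i|+1)\le wd\le d^2$. By concavity and (1), this sum is also at most $w\log(1+n/w)\le d\log(1+n/d)$. Let $m$ be the smaller of the two bounds. Since $1\le d\le\log N\le n$, we have $m\ge d$. The model of Lemma 2(b) gives all $N$ optima probability at least $2^{-m}$, and Theorem 6 yields the first claim.

Let $\rho=(\log N)/d\ge1$ and $\sigma=n/\log N\ge1$. By the first claim and Bernoulli's inequality,
$$\rho\le4\log\big(6\log(1+\rho\sigma)\big)\le4\log\rho+4\log\big(6\log(1+\sigma)\big).$$
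Hence, $\rho=O(\log\log(4\sigma))$. ∎

The following construction shows that both Theorem 6 and Corollary 8 are tight up to the constant in the exponent.

**Theorem 9.** *For all integers $k\ge0$ and $t\ge1$, there is a bipartite graph with $n$ vertices, where $t\le n\le t\,2^{2^k+k+1}$, that has the following properties.*

*(a) Its box number is $\beta=2^d$ with $d=t2^k$, and it has $N=\beta^{1+k/2}$ optima.*

*(b) Some path model gives each optimum probability at least $2^{-m}$, where $m=2^kd$.*

*(c) It has an ideal model in which each position has at most two parents.*

*Proof.* Each nonempty poset $P$ is the poset of a bipartite graph $G(P)$. Take vertices $v^-\in V^-$ and $v^+\in V^+$ for each $v\in P$, and join $u^-$ to $v^+$ whenever $u\preceq v$. The edges $v^-v^+$ form a perfect matching, and $V^-$ is a cover. Hence, the optima are exactly the strings with $x_{v^-}=x_{v^+}$ for all $v$ and with $x_{u^-}\ge x_{v^+}$ for all $u\preceq v$. These are the ideals of $P$.

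Let $P_0$ be a single element. Given $P_k$, let $\ell=2^{2^k}$, and let each of $D_1,\dots,D_\ell$ consist of two unrelated copies of $P_k$. We obtain $P_{k+1}$ by stacking these posets, with single new elements in between:
$$D_1\prec s_1\prec D_2\prec s_2\prec\dots\prec s_{\ell-1}\prec D_\ell.$$
Here, each element of a term is below each element of all later terms. Our graph is $G(P)$, where $P$ consists of $t$ unrelated copies of $P_k$.

We have $|P_{k+1}|+1=\ell(2|P_k|+1)$. By induction, $|P_k|+1\le2^{2^k+k}$, which gives the bound on $n$. Likewise, a longest chain of $P_k$ has $2^{2^k}-1$ elements, since $\ell(\ell-1)+(\ell-1)=\ell^2-1$.

(a) Both the box number and the number of ideals are multiplicative over unrelated parts. It thus suffices to consider $P_k$.

We show by induction that $P_k$ has box number $2^{2^k}$. This is true for $P_0$. In $P_{k+1}$, the largest box with a single chain has size $\ell^2$. Incomparable elements of $P_{k+1}$ lie in the same $D_j$. Hence, a box with at least two chains lies within one $D_j$ and has size at most $\ell^2$ as well.

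Let $N_k$ be the number of ideals of $P_k$. An ideal of $P_{k+1}$ is given by the number $j-1\in\{0,\dots,\ell-1\}$ of elements $s_i$ that it contains and by an arbitrary ideal of $D_j$. Hence, $N_{k+1}=\ell N_k^2$. With $N_0=2$, this gives $\log N_k=2^k(1+k/2)$.

(b) Each chain of $P$ has fewer than $2^{2^k}$ elements. The claim follows from Lemma 2(b) and (1).

(c) We prove the following statement by induction. Given two previously sampled bits $a\ge b$, we can sample the elements of $P_k$ with at most two parents each such that all of them equal $a$ if $a=b$, and they form a uniform ideal if $(a,b)=(1,0)$.

For $P_0$, use $a$ and $b$ as parents. For $P_{k+1}$, let $s_0=a$ and $s_\ell=b$. For $j\in[\ell-1]$, the bit $s_j$ has the parents $s_{j-1}$ and $b$. If they agree, then $s_j$ takes their value. Otherwise, it is $1$ with probability $(\ell-j)/(\ell-j+1)$. Then we sample the two copies of $P_k$ in each $D_j$ independently, using the pair $(s_{j-1},s_j)$.

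If $a=b$, all bits equal $a$. If $(a,b)=(1,0)$, then exactly one index $j$ has $(s_{j-1},s_j)=(1,0)$. This index is uniform in $[\ell]$, and $D_j$ receives a uniform ideal. By the description of the ideals in (a), this completes the induction.

We apply the statement to each copy of $P_k$ with the constants $a=1$ and $b=0$. This samples the positions $v^-$, and each $v^+$ repeats $v^-$. ∎

In (b), the number of optima with probability at least $2^{-m}$ is $N=(4m/d)^{d/2}$. This matches the bound $(6m/d)^{4d}$ of Theorem 6 up to a constant factor in the exponent. Further, these graphs satisfy $\log\log(4n/\log N)\le k+2$ and $\beta=N^{2/(k+2)}$, which matches Corollary 8.

Now apply Corollary 7(a) with $M=\beta^{39}$. For every bivariate model on these graphs, there is a set of at most $N^{78/(k+2)}$ optima such that the model samples an optimum outside this set with probability at most $1/\beta$. Two choices of the parameters are of particular interest.

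**Constant $k$.** For each $\varepsilon>0$, we obtain graphs with $N=2^{\Omega(n)}$ on which each bivariate model gives total probability $2^{-\Omega(n)}$ to all optima outside a set of size $N^\varepsilon$.

**Growing $k$ and $t=2^{k2^k}$.** Here, $N=2^{n^{1-o(1)}}$ and $k=(1-o(1))\log\log n$. The set above has size $N^{O(1/\log\log n)}$. Assume that $T$ samples of a bivariate model contain $N/2$ distinct optima in expectation. Since $N/2-1\ge2^{dk/2}$, Corollary 7(b) gives $240+12(\log T)/d\ge2^{k/8}$. Hence,
$$T\ge N^{(2^{k/8}-240)/(6k+12)}=N^{(\log n)^{\Omega(1)}}.$$
The model from (c) reaches the same goal with $N$ samples.

Mixing several bivariate models helps little on the latter graphs. If a mixture gives an optimum probability at least $1/(4N)$, then so does one of its components. By Theorem 6, each component does this for at most $(3k+18)^{4d}=N^{o(1)}$ optima. Reaching this probability for half of the optima thus requires $N^{1-o(1)}$ components.

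## 4. Theoretical Analysis of MIMIC

The bounds of Section 3 apply to MIMIC, as its models are bivariate. We now show that its greedy choice of the path is a second obstacle, which is present even when an ideal path model exists.

Consider the poset with three elements $a,b,c$ and the relations $a\prec b$ and $c\prec b$. Its ideals are
$$\emptyset,\quad\{a\},\quad\{c\},\quad\{a,c\},\quad\{a,b,c\}.$$
Its graph, as defined in the proof of Theorem 9, is a tree with six vertices. Let $F_t$ be the forest of $t$ copies of this tree, so that $n=6t$ and $N=5^t$.

In a uniform ideal, $a$ and $c$ are independent given $b$. Hence, listing each tree in the order $a^-,a^+,b^-,b^+,c^-,c^+$ yields an ideal path model. However, $b$ has lower entropy than $a$ and $c$, and we show that this makes MIMIC enter the tree at the wrong position.

We use Shearer's inequality [19] in the following form. Let $U$ be uniform on a product of finite sets, and let each coordinate lie in at most $r$ of the coordinate sets $W_1,W_2,\dots$. Then each distribution $\nu$ on the product satisfies
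$$\sum_jD(\nu_{W_j}\,\|\,U_{W_j})\le r\,D(\nu\,\|\,U), \tag{9}$$
where subscripts denote marginals.

**Theorem 10.** *There is an $\varepsilon>0$ such that the following holds for all sufficiently large $t$. Let $S$ be any nonempty multiset of bit strings of length $6t$, and let $Q$ be a model that MIMIC builds from $S$. Then fewer than $N^{1-\varepsilon}$ of the $N=5^t$ optima of $F_t$ have probability at least $N^{-1-\varepsilon}$ under $Q$.*

*Proof.* Assume the contrary. Then there is a sequence of counterexamples with $\varepsilon\to0$ and $t\to\infty$, to which all asymptotic notation refers. Let $U$ be uniform on all optima, and let $\nu$ be uniform on the optima with $Q(x)\ge N^{-1-\varepsilon}$. Then
$$D(\nu\,\|\,U)\le\varepsilon\log N=o(t)\qquad\text{and}\qquad D(\nu\,\|\,Q)\le2\varepsilon\log N=o(t).$$

*Some tree has almost ideal tables.* For a position $i$ and an optimum $x$, let $U_i(x)$ be the probability under $U$ that bit $i$ is $1$, given that all earlier bits on the path are as in $x$. Define $Q_i(x)$ and, on the support of $\nu$, also $\nu_i(x)$ in the same way. The value $U_i(x)$ depends only on bits in the tree of $i$, and $Q_i(x)$ depends only on the bit of the predecessor of $i$.

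By the chain rule for relative entropy and Pinsker's inequality [18], both $\sum_i\mathrm E_\nu[(\nu_i-U_i)^2]$ and $\sum_i\mathrm E_\nu[(\nu_i-Q_i)^2]$ are $o(t)$. Thus,
$$\sum_{i\in[n]}\mathrm E_\nu\big[(Q_i-U_i)^2\big]=o(t).$$

We regard each tree as one coordinate with five values. For a tree $K$, let $W_K$ consist of $K$ and of all trees that contain the predecessor of a position of $K$. Each $W_K$ has at most seven members, and each tree lies in at most seven of these sets. By (9) and averaging, there is a tree $K$ with
$$D(\nu_{W_K}\,\|\,U_{W_K})=o(1)\qquad\text{and}\qquad\sum_{i\in K}\mathrm E_\nu\big[(Q_i-U_i)^2\big]=o(1).$$
By the first bound and Pinsker's inequality, each optimal assignment of the trees in $W_K$ has probability at least $5^{-7}-o(1)$ under $\nu$. For $i\in K$, the difference $Q_i-U_i$ depends only on this assignment. The second bound therefore yields
$$Q_i(x)=U_i(x)+o(1)\qquad\text{for all }i\in K\text{ and all optima }x. \tag{10}$$

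*The frequencies in this tree are almost ideal.* Let $i\in K$ have the predecessor $p$, and let $\xi\in\{0,1\}$. We average (10) over $U$ conditional on $x_p=\xi$. This shows that the table entry of $i$ for the value $\xi$ is $\Pr_U[x_i=1\mid x_p=\xi]+o(1)$. If $\xi$ occurs at position $p$ in $S$, then the conditional frequency in $S$ differs from this entry by at most $1/n$.

It follows that the frequency of $1$s at each $i\in K$ in $S$ is $\Pr_U[x_i=1]+o(1)$. If $i$ has no predecessor, this is immediate from (10). If $p\notin K$, it holds because $x_i$ and $x_p$ are independent under $U$. If $p\in K$, it follows by induction along the path. Hence, the frequencies are $1/5+o(1)$ at the two positions of $b$ and $3/5+o(1)$ at the other four positions of $K$.

*The path enters this tree at $b$.* Let $f$ be the first position of $K$ on the path, and assume that it belongs to $a$ or $c$. Its predecessor, if any, lies outside $K$, so all of its conditional frequencies are $3/5+o(1)$. Hence, MIMIC chose $f$ with an entropy value of $h(3/5)+o(1)$.

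At that time, both positions of $b$ were unused. Conditioning does not increase entropy, so their values were at most $h(1/5)+o(1)$. Since $h(1/5)<h(3/5)$, this contradicts the greedy rule. Thus, $f$ belongs to $b$.

*The contradiction.* Let $x$ and $x'$ be optima that agree outside $K$ and are $\{a,b,c\}$ and $\{a,c\}$ on $K$, respectively. They differ only in the two positions of $b$ in $K$.

Let $i$ be one of the following three positions of $K$: the second position of $b$ on the path, the first position of $a$, or the first position of $c$. All three come after $f$, so $U_i(x)=1$. In the first case, $U_i(x')=0$. In the other two cases, $U_i(x')=1/2$, because $a$ and $c$ are independent uniform bits given $b=0$.

By (10), we have $Q_i(x)\ne Q_i(x')$. Hence, the predecessor of $i$ is a position of $b$ in $K$. But three positions on a path have three different predecessors, and $b$ has only two positions. ∎

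Theorem 10 implies that $\sum_x\min\{Q(x),U(x)\}\le2N^{-\varepsilon}$. That is, $Q$ has total variation distance $1-2^{-\Omega(n)}$ from the ideal model. Since $S$ is arbitrary, this holds after every iteration, for each population size, each selection mechanism, and each fitness function used to encode the problem.

## 5. Conclusion

We studied how far the advantage of bivariate models on EBOM extends to vertex cover on bipartite graphs. For graphs with $N\ge2$ optima, we showed that

- the best bivariate model represents $\beta^{\Theta(1)}$ optima, and a path model attains this,
- this number is always at least $N^{\Omega(1/\log\log n)}$, and on some graphs it is at most $N^{O(1/\log\log n)}$, and
- on some forests that have an ideal path model, MIMIC cannot build a model close to it.

Lemma 2, Theorem 6, and Corollaries 7 and 8 use only that the optima are closed under bitwise minimum and maximum. They thus also hold for each submodular function with at least two minimizers, for example, for minimum $s$–$t$ cuts.

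Two questions remain open. We did not show that an EDA learns the model of Lemma 2(a), and it would be interesting to know on which graphs this happens. Moreover, two parents per position close the entire gap on the graphs of Theorem 9. We do not know whether some constant number of parents suffices to represent $N^{\Omega(1)}$ optima on every bipartite graph.

## References

[1] M. Pelikan, M. Hauschild, F. G. Lobo, Estimation of distribution algorithms, in: Springer Handbook of Computational Intelligence, Springer, 2015, pp. 899–928.

[2] B. Doerr, M. S. Krejca, Bivariate estimation-of-distribution algorithms can find an exponential number of optima, Theoretical Computer Science (2023) 114074. arXiv:2310.04042.

[3] J. S. De Bonet, C. L. Isbell, P. A. Viola, MIMIC: finding optima by estimating probability densities, in: Proc. of NIPS'96, 1996, pp. 424–430.

[4] P. K. Lehre, P. T. H. Nguyen, On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help, in: Proc. of FOGA'19, 2019, pp. 154–168.

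[5] B. Doerr, F. Neumann, A survey on recent progress in the theory of evolutionary algorithms for discrete optimization, arXiv:2006.16709.

[6] Y. Gao, J. Culberson, Space complexity of estimation of distribution algorithms, Evolutionary Computation 13 (2005) 125–143.

[7] G. Birkhoff, Rings of sets, Duke Mathematical Journal 3 (1937) 443–454.

[8] A. L. Dulmage, N. S. Mendelsohn, Coverings of bipartite graphs, Canadian Journal of Mathematics 10 (1958) 517–534.

[9] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum, The relative complexity of approximate counting problems, Algorithmica 38 (2004) 471–500.

[10] J. Fox, H. T. Pham, A multipartite analogue of Dilworth's theorem, arXiv:2401.00827.

[11] D. Bradač, H. Liu, Z. Wu, Z. Xu, Clique density vs blowups, arXiv:2410.07098.

[12] N. Pippenger, Entropy and enumeration of Boolean functions, IEEE Transactions on Information Theory 45 (1999) 2096–2100.

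[13] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, Journal of the ACM 44 (1997) 615–631.

[14] S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, Inventiones Mathematicae 152 (2003) 37–55.

[15] M. Pelikan, H. Mühlenbein, The bivariate marginal distribution algorithm, in: Advances in Soft Computing, Springer, 1999, pp. 521–535.

[16] R. P. Dilworth, A decomposition theorem for partially ordered sets, Annals of Mathematics 51 (1950) 161–166.

[17] A. Pajor, Sous-espaces $\ell_1^n$ des espaces de Banach, Hermann, 1985.

[18] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

[19] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer, Some intersection theorems for ordered sets and graphs, Journal of Combinatorial Theory, Series A 43 (1986) 23–37.
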